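# When the Passivity LMI Is Necessary for Stable Tracking of Irreducible Bilinear Systems, with Application to the Boost and Modular Multilevel Converters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cisneros et al. (2015) designed a linear time-varying PI tracking controller for the systems $\dot x=[A+\sum_iu_iB_i]x+d(t)$ that verify a passivity LMI. This paper determines when the LMI is necessary. The plant is assumed irreducible and its inputs unconstrained. The controller must be Lyapunov stable along every smooth periodic admissible trajectory, for every disturbance.

For general differentiable controllers the answer depends only on the group generated by the $B_i$, which has to be compact. The LMI is necessary for every irreducible $A$ if and only if this group has $s\le 2$ independent invariant quadratic forms and an orbit of codimension $s$. For every other compact group there is an open set of matrices $A$ that violate the LMI, and for which a PI with a polynomial output tracks all admissible trajectories globally.

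For a PI whose output is linear in the tracking error (with a continuous gain that has independent rows and vanishes at the zero reference), the LMI is always necessary, even if stability is required for only one choice of gains. If it is required for all positive gains, the output must be the passive one.

## 1. Introduction

Averaged models of power converters are bilinear, and their switches neither store nor dissipate energy. Sanders and Verghese (1992) used this fact to regulate them with the energy of the error. Cisneros et al. (2015) extended the method to time-varying references. They identified by an LMI a class of matrices $\{A,B_i\}$ whose incremental model is passive. For this class a linear PI is stable for all positive gains, and it tracks globally under a rank condition.

Later work keeps the LMI or the physical structure behind it. Zonetti et al. (2022) study the robustness of the regulator, Zare et al. (2023) replace the rank condition by persistency of excitation, and Dahmani et al. (2026) treat passivity in infinite dimensions. Blin et al. (2022) instead compute a periodic Lyapunov matrix for one given trajectory.

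The objective of this paper is to find out whether the LMI describes the tracking problem or only the quadratic storage function used to solve it. For irreducible plants, and stability along all periodic references and disturbances, there are two answers. Proposition 1 classifies the matrices $B_i$ for which no differentiable controller can do without the LMI. Proposition 2 shows that a PI with a nondegenerate linear output, vanishing at the zero reference, can never do without it.

Both results have relatives. Stable switched systems have non-quadratic Lyapunov functions and may lack quadratic ones (Molchanov and Pyatnitskiy, 1989; Dayawansa and Martin, 1999). Doyle (1982) showed that a scaled quadratic test for complex uncertainty is exact for up to three full blocks. Proposition 1 is a statement of this type for arbitrary compact connected groups, covering all of them in both directions.

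Converse passivity theorems (Colgate and Hogan, 1988; Khong and van der Schaft, 2018) assume stability against every passive environment. In Proposition 2 the controller is fixed and only the reference varies. The idea that a slow integrator with periodic excitation tests positive realness comes from adaptive control (Kokotović et al., 1985).

Section 2 formulates the problem and Section 3 gives preliminary lemmas. Sections 4 and 5 contain the two main results. Section 6 applies them to converter models, and Section 7 concludes.

## 2. Stable Tracking Problem

Consider
$$\dot x=[A+B(u)]x+d,\qquad B(u):=\sum_{i=1}^m u_iB_i, \tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. An *admissible trajectory* $x_\star$ is a bounded differentiable solution of (1) for a bounded input $u_\star$. Every smooth periodic pair $(x_\star,u_\star)$ is admissible for the disturbance $d=\dot x_\star-[A+B(u_\star)]x_\star$. We call such a pair a *periodic reference*.

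With $\tilde x=x-x_\star$, $\tilde u=u-u_\star$ and $G(r):=[B_1r\ \cdots\ B_mr]$, the incremental model is
$$\dot{\tilde x}=[A+B(u)]\tilde x+G(x_\star)\tilde u. \tag{2}$$
Let $\operatorname{sym}M=\frac12(M+M^\top)$. The LMI under study is
$$P=P^\top>0,\qquad \operatorname{sym}(PA)\le0,\qquad \operatorname{sym}(PB_i)=0\quad(i=1,\dots,m). \tag{3}$$
The controller of Cisneros et al. is the PI
$$\dot z=-y,\qquad u=u_\star-K_Py+K_Iz, \tag{4}$$
with symmetric gains $K_P,K_I>0$ and output $y=G(x_\star)^\top P\tilde x$.

More generally, a *differentiable controller* has the form
$$\dot z=\Phi(x,z,x_\star,u_\star),\qquad u=\Psi(x,z,x_\star,u_\star).$$
The maps and their first derivatives in $(x,z)$ are continuous, and $\Phi=0$, $\Psi=u_\star$ at $(x,z)=(x_\star,0)$. The controller is *stable* if $(\tilde x,z)=0$ is Lyapunov stable for every periodic reference.

Under (3), the PI above is stable for all gains, with Lyapunov function $\tilde x^\top P\tilde x+z^\top K_Iz$. We seek converses under the following assumption.

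**Assumption 1.** The $B_i$ are not all zero, and the plant is *irreducible*: only $\{0\}$ and $\mathbb R^n$ are invariant under all of $A,B_1,\dots,B_m$.

**Remark 1.** If some $B_i$ is not scalar, Assumption 1 holds on an open dense set of matrices $A$. Indeed, the property that the words in $A$ and $B_i$ span all matrices is Zariski open in $A$. It holds when $A$ is diagonal with distinct entries in a basis in which $B_i$ has no zero off-diagonal entry.

**Remark 2.** Neither (3) nor the controller involves $d$, and our notion of stability accordingly ranges over all disturbances. Nothing is claimed for one fixed $d$. The input $u_\star$ ranges over all of $\mathbb R^m$, except in Proposition 2(iii).

## 3. Stability of the Bilinear Incremental Model

For a set $\mathcal F$ of square matrices, let $\mathcal S$ be the closure of the set of finite products of matrices $e^{tX}$, with $t\ge0$ and $X\in\mathcal F$. Call $\mathcal F$ *weakly stable* if every element of $\mathcal S$ has spectral radius at most one. We use three elementary facts.

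**(F1)** The set $\mathcal W=\{X:e^{tX}\in\mathcal S\ \forall t\ge0\}$ is a closed convex cone, by the Lie product formula. It is preserved under conjugation by $k$ whenever $k,k^{-1}\in\mathcal S$. It is weakly stable if $\mathcal F$ is. This enlargement goes back to Jurdjevic and Kupka (1981).

**(F2)** Let $\mathcal A(x_\star,u_\star)$ be the linearization of the closed loop at $(\tilde x,z)=0$. If the controller is stable, the set of values of $\mathcal A$ is weakly stable. Indeed, stability excludes Floquet multipliers outside the unit disc, and a product of exponentials is a limit of monodromy matrices of smooth periodic references. The same holds when the references are confined to a convex set.

**(F3)** If $P$ is symmetric, $\operatorname{sym}(PA)\le0$ and $Px=0$, then $x^\top PAx=0$. Hence $\operatorname{sym}(PA)x=0$ and $PAx=0$, so $\ker P$ is $A$-invariant. If also $\operatorname{sym}(PB_i)=0$ for all $i$ and Assumption 1 holds, then $P$ is zero or nonsingular.

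Let $\mathcal K$ be the closure of the group generated by the $e^{tB_i}$, $t\in\mathbb R$. It is connected. Let $\mathcal F_0=\{A+B(v):v\in\mathbb R^m\}$, with semigroup $\mathcal S_0$.

**Lemma 1.** *Let Assumption 1 hold and suppose that a stable differentiable controller exists. Then $\mathcal F_0$ is weakly stable, $\mathcal S_0$ is bounded and $\mathcal K$ is compact. Moreover, there is a $\mathcal K$-invariant norm in which $e^{tA}$ is nonexpansive for $t\ge0$.*

*Proof.* Along $x_\star=0$ the linearization of (2) is $\dot e=[A+B(u_\star)]e$, whatever the controller. So $\mathcal F_0$ is weakly stable by (F2). Dividing $A+B(v)$ by $|v|\to\infty$ gives $\pm B_i\in\mathcal W$, so $\mathcal K\subset\mathcal S_0$.

Boundedness follows from a classical trace argument (see Radjavi and Rosenthal, 2000). The span $\mathfrak A$ of $\mathcal S_0$ is an algebra containing $A$ and the $B_i$. The matrices $X\in\mathfrak A$ with $\operatorname{tr}(X\mathfrak A)=0$ form an ideal of nilpotent matrices, which is zero by irreducibility. Choose a basis $M_j\in\mathcal S_0$ of $\mathfrak A$. The numbers $\operatorname{tr}(MM_j)$ are then linear coordinates on $\mathfrak A$, and they are bounded by $n$ in modulus on $\mathcal S_0$.

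The required norm is $\|x\|=\sup_{M\in\mathcal S_0}|Mx|$. ∎

When $\mathcal K$ is compact we choose coordinates in which it is orthogonal, so that the $B_i$ are skew-symmetric.

**Lemma 2.** *Let $\mathcal F$ be weakly stable and $P$ symmetric, with $\operatorname{sym}(PX)\le0$ for all $X\in\mathcal F$. Suppose that no nonzero $\mathcal F$-invariant subspace lies in the kernel of every $\operatorname{sym}(PX)$. Then $P>0$.*

*Proof.* For a finite product $M$ of exponentials put $\Delta(M)=P-M^\top PM\ge0$. Then
$$\Delta(M'M)=\Delta(M)+M^\top\Delta(M')M .$$
By this identity, $N=\bigcap_M\ker\Delta(M)$ is invariant. Differentiating $\Delta(e^{tX})$ at $t=0$ shows that $N\subset\ker\operatorname{sym}(PX)$. Hence $N=0$.

Choose $M$ with $\ker\Delta(M)$ of least dimension. The identity gives $M\ker\Delta(M)\subset N$, so $\Delta(M)>0$. Thus $M$ has no eigenvalue on the unit circle, and its spectral radius is less than one. Therefore $P=\sum_{j\ge0}(M^\top)^j\Delta(M)M^j>0$. ∎

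**Lemma 3.** *Let $V$ be a positive definite, $\mathcal K$-invariant homogeneous polynomial with $\nabla V(x)^\top Ax<0$ for $x\ne0$. Then, for all positive gains, the PI (4) with*
$$y=G(x_\star)^\top\nabla V(\tilde x) \tag{5}$$
*is stable. For every admissible trajectory and every initial condition, all signals are bounded and $\tilde x\to0$.*

*Proof.* This is the argument of Cisneros et al. with a different storage function. Since $\nabla V(x)^\top B_ix=0$, equation (2) gives
$$\frac{d}{dt}\Big[V(\tilde x)+\tfrac12z^\top K_Iz\Big]=\nabla V(\tilde x)^\top A\tilde x-y^\top K_Py .$$
This proves stability and boundedness, and shows that $|\tilde x|^{\deg V}$ is integrable. As $\dot{\tilde x}$ is bounded, Barbalat's lemma gives $\tilde x\to0$. ∎

## 4. Switch Structures for Which the LMI Is Necessary

In view of Lemma 1, let the $B_i$ be skew-symmetric and not all zero. Let $\mathcal P$ be the space of symmetric solutions of $\operatorname{sym}(PB_i)=0$, which we identify with the $\mathcal K$-invariant quadratic forms. Put $s=\dim\mathcal P$. The decisive condition is
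$$s\le2\quad\text{and some orbit of }\mathcal K\text{ has dimension }n-s. \tag{T}$$

**Proposition 1.** *Let the $B_i$ be skew-symmetric and not all zero.*

*(i) If (T) holds, then for every $A$ verifying Assumption 1, a stable differentiable controller exists if and only if (3) is feasible.*

*(ii) If (T) fails, there is a nonempty open set of matrices $A$ that verify Assumption 1, make (3) infeasible, and admit a polynomial $V$ as in Lemma 3. For these plants the PI (4), (5) is stable and tracks every admissible trajectory globally, for all positive gains. If $s\ge3$, $V$ can be taken quartic.*

Decompose $\mathbb R^n=U_1\oplus\dots\oplus U_\ell$ into orthogonal $\mathcal K$-irreducible subspaces, with projectors $\Pi_j$. By Schur's lemma $s\ge\ell$, with equality exactly when the $U_j$ are pairwise non-isomorphic. Thus, if $s\le2$, then $\ell=s$ and the $\Pi_j$ span $\mathcal P$.

In that case each level set
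$$\{x:|\Pi_jx|=\rho_j,\ j\le s\},\qquad \rho_j>0,$$
has dimension $n-s$. Orbit dimension is lower semicontinuous, so (T) gives an orbit of this dimension inside one of these sets. That orbit is a connected component of the set. Rescaling the $U_j$ by nonzero factors commutes with $\mathcal K$. Hence, for $s\le2$, (T) says that *every component of every such level set is a single orbit*.

### 4.1 Proof of Proposition 1(i)

Only necessity needs proof. Take the norm of Lemma 1. At most one $U_j$ is a line, so $\pm\mathcal K$ is transitive on each level set. The norm is therefore a function of the radii $\rho_j=|\Pi_jx|$.

If $s=1$, the norm is a multiple of $|x|$, and $P=I$ solves (3).

Let $s=2$. The norm is convex and even in each $\Pi_jx$, so it is nondecreasing in each radius. By homogeneity, it increases strictly when both radii do. Since $e^{tA}$ is nonexpansive, the forms $x^\top\Pi_1Ax$ and $x^\top\Pi_2Ax$ are never both positive.

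The lemma of Yuan (1990) states that if two real quadratic forms are never both positive, some convex combination of them is negative semidefinite. So $\operatorname{sym}(PA)\le0$ for some $P=\theta\Pi_1+(1-\theta)\Pi_2$ with $\theta\in[0,1]$. By (F3), $P>0$. ∎

### 4.2 A criterion for the gap

A *witness* consists of a nonzero subspace $E$, a linear map $J:E\to\mathbb R^n$, and an invariant homogeneous polynomial $f$ of even degree $2p$, such that:

- **(W1)** $x^\top Jx=0$ on $E$;
- **(W2)** $\nabla f(x)^\top Jx<0$ on $E\setminus\{0\}$;
- **(W3)** for some basis $x_1,\dots,x_q$ of $E$, $\ \sum_jx_j^\top SJx_j=0$ for all $S\in\mathcal P$.

Thus $f$ decreases along $J$ everywhere on $E$, while no invariant quadratic form can.

**Lemma 4.** *A witness yields an open set as in Proposition 1(ii), with $\deg V=2p$.*

*Proof.* By (W1), $J$ extends to a skew-symmetric matrix. Let $\Pi$ be the orthogonal projector onto $E^\perp$, and put
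$$A_0=J-\Pi,\qquad V=|x|^{2p}+\epsilon f .$$
On the unit sphere,
$$\nabla V^\top A_0x=-2p|\Pi x|^2+\epsilon\nabla f^\top A_0x .$$
By (W2), the last term is negative near $E$. Away from $E$, the first term dominates for small $\epsilon>0$. Fix such an $\epsilon$, with $V$ positive definite. The set $\mathcal O$ of matrices $A$ for which $V$ satisfies Lemma 3 is open. It therefore contains $A_1=A_0+\delta I$ for some $\delta>0$.

We have $JE\not\subset E$. Otherwise $\nabla f^\top Jx$ would vanish at a minimum of $f$ on the unit sphere of $E$. Choose $b\in A_1E$ with $\Pi b\ne0$. Perturb the $E^\perp\times E^\perp$ block of $A_1$ slightly, so that it forms a controllable pair with $\Pi b$. The resulting $A_2\in\mathcal O$ equals $A_1$ on $E$, and no proper $A_2$-invariant subspace contains $E$.

Let $P\in\mathcal P$ satisfy $P\ge0$ and $\operatorname{sym}(PA_2)\le0$. By (W3),
$$0\ge\sum_jx_j^\top PA_2x_j=\delta\sum_jx_j^\top Px_j .$$
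So $E\subset\ker P$, and (F3) gives $P=0$.

The set $\{P\in\mathcal P:P\ge0,\ \operatorname{tr}P=1\}$ is compact. Hence (3) is infeasible on a neighbourhood of $A_2$. Intersect this neighbourhood with $\mathcal O$ and with the open dense set of Remark 1. ∎

### 4.3 Two low-dimensional models

A dot denotes here the derivative along $J$.

**Real model.** In $\mathbb R^3$ take
$$E=\{\xi=(\alpha,\ 2\alpha+\beta,\ 2\beta-\alpha)\},\qquad J\xi=(5\beta,\ 2\beta-2\alpha,\ -4\alpha-\beta),$$
and
$$w=\tfrac15(\xi_2^2+\xi_3^2)-3\xi_1^2,\qquad h=\tfrac1{20}(4\xi_2^2-\xi_3^2-15\xi_1^2).$$
On $E$ one has $w=\beta^2-2\alpha^2$ and $h=\alpha\beta$, which vanish together only at the origin. On $E$, the derivatives of $\xi_1^2,\ \xi_2^2,\ \xi_3^2,\ \xi_2\xi_3$ are respectively
$$10h,\qquad 4w+4h,\qquad -4w-14h,\qquad 3w-12h. \tag{6}$$
The first three add up to zero, which is (W1). They also give $\dot w=-32h$ and $\dot h=w-6h$. Hence $f=w^2-wh+32h^2$ satisfies
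$$\dot f=-w^2+6wh-352h^2<0\quad\text{on }E\setminus\{0\}.$$
The values of each expression in (6) at $(\alpha,\beta)=(1,0)$ and $(0,\sqrt2)$ add up to zero. So (W3) holds for every form without terms in $\xi_1\xi_2$ and $\xi_1\xi_3$.

**Complex model.** In $\mathbb C^2$ take $E=\mathbb R^2$ and the skew-Hermitian map
$$J\xi=(\mathrm i\xi_1-\xi_2,\ \xi_1).$$
Define real forms $w,h,g$ by $w=|\xi_1|^2-|\xi_2|^2$ and $h+\mathrm ig=2\bar\xi_1\xi_2$. Then $w^2+h^2+g^2=|\xi|^4$, and on all of $\mathbb C^2$
$$\dot w=-2h,\qquad \dot h=2w+g,\qquad \dot g=-h .$$
For $f=(3g-w)h$ we get
$$\dot f=-h^2-2w^2+5gw+3g^2. \tag{7}$$
On $E$ we have $g=0$, so (W2) holds. At $(1,0)$ and $(0,1)$ we have $h=g=0$ and $w=\pm1$. So (W3) holds for every combination of $|\xi|^2,w,h,g$.

### 4.4 Proof of Proposition 1(ii)

By Lemma 4, it suffices to find a witness whenever (T) fails. There are four cases.

*Case 1: $s\le2$.* Some component $\Sigma$ of a level set is not an orbit. Invariant polynomials separate the orbits of a compact linear group, so some homogeneous invariant polynomial is nonconstant on $\Sigma$. Its square $f$ is also nonconstant, because $\Sigma$ is connected.

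Choose $a\in\Sigma$ at which the component $\tau$ of $\nabla f(a)$ tangent to $\Sigma$ is nonzero. Take $E=\mathbb Ra$ and $Ja=-\tau$. Then (W2) holds. Since $\tau\perp\Pi_ja$ for each $j$, so do (W1) and (W3).

In the remaining cases $s\ge3$. We place one of the two models isometrically in a subspace $Y\subset\mathbb R^n$, so that:

- its forms $w,h$ (and $g$) are restrictions to $Y$ of invariant forms;
- every invariant form restricts to one for which (W3) was checked.

Then $f$ extends to an invariant quartic, and we have a witness.

*Case 2: no two nontrivial summands are isomorphic.* Then $\ell\ge3$. Let $U_1$ be nontrivial, so that it is isomorphic to neither $U_2$ nor $U_3$. Let $Y$ be spanned by unit vectors of $U_1,U_2,U_3$. The form $|\Pi_jx|^2$ restricts to $\xi_j^2$. By Schur's lemma, no invariant form has a term in $\xi_1\xi_2$ or $\xi_1\xi_3$. The real model applies.

Otherwise $\mathbb R^n$ contains an orthogonal sum $U\oplus U$, with $U$ nontrivial and irreducible. The restrictions to it of the invariant forms are exactly
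$$p_1|x'|^2+p_2|x''|^2+p_3\,x'^\top x''+x'^\top\Omega x'', \tag{8}$$
where $\Omega$ is skew-symmetric and commutes with $\mathcal K$ on $U$.

*Case 3: the only such $\Omega$ is zero.* Then $\dim U\ge3$, since a connected group acts trivially on a line, and on a plane it commutes with all rotations. Take orthonormal $v_1,v_2,v_3\in U$, and let $Y$ have the basis
$$(v_1,0),\qquad(0,v_2),\qquad(v_3,v_3)/\sqrt2 .$$
The forms (8) restrict exactly to the combinations of $\xi_1^2,\xi_2^2,\xi_3^2$. The real model applies.

*Case 4: there is such an $\Omega_0\ne0$.* The matrix $\Omega_0^2$ is symmetric and commutes with $\mathcal K$, so after scaling $\Omega_0^2=-I$. For a unit vector $v\in U$, identify $U'=\operatorname{span}\{v,\Omega_0v\}$ with $\mathbb C$, and take $Y=U'\oplus U'$. Every skew form on the plane $U'$ is a multiple of that of $\Omega_0$. So the forms (8) restrict exactly to the combinations of $|\xi|^2,w,h,g$. The complex model applies. ∎

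## 5. Linear PI Controllers Require the LMI

The output (5) is nonlinear in the error. We now show that a linear one cannot replace it. Consider (4) with
$$y=C(x_\star,u_\star)\tilde x. \tag{9}$$

**Assumption 2.** The matrix function $C$ is continuous, $C(0,v)=0$ for all $v$, and $c^\top C\not\equiv0$ for each nonzero $c\in\mathbb R^m$.

The last condition says that no combination of integrators is idle. The condition $C(0,v)=0$ follows by continuity whenever $C(r,v)r\equiv0$, that is, whenever the output can be written $y=Cx$ as in Cisneros et al.

**Proposition 2.** *Let Assumptions 1 and 2 hold. No structure is assumed on the $B_i$.*

*(i) If (4), (9) is stable for one pair of positive gains, then (3) is feasible.*

*(ii) If it is stable for all positive gains, or if $m=1$ and it is stable for one pair, then $C(r,v)=G(r)^\top P$ for a solution $P$ of (3).*

*(iii) Let $m=1$, $v_0\in\mathbb R$ and $\rho>0$. Suppose that on the ball $|r|<\rho$ one has $C(r,v_0)r=0$ and $C(r,v_0)\not\equiv0$. Suppose that one pair of positive gains gives Lyapunov stability for the periodic references with $u_\star\equiv v_0$ and $|x_\star|<\rho$. Then $C(r,v_0)=G(r)^\top P$ on that ball for a solution $P$ of (3).*

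In the coordinates $(\tilde x,\zeta)$, with $\zeta=K_Iz$, the linearized closed loop has the matrix
$$\mathcal A(r,v)=\begin{bmatrix}A+B(v)-G(r)K_PC(r,v)&G(r)\\-K_IC(r,v)&0\end{bmatrix}. \tag{10}$$
The proof rests on one observation. If some closed excursion of the plant charges the integrator, repeating it produces instability.

**Lemma 5.** *Let $Z$ be a Euclidean space and $c\in Z\setminus\{0\}$. Let $\mathcal L$ be a convex cone, containing zero, of matrices*
$$X=\begin{bmatrix}D&F\\-H&0\end{bmatrix}$$
*acting on $\mathbb R^n\times Z$. Suppose that:*

- *$\operatorname{diag}(A,0)+\mathcal L$ is weakly stable;*
- *$R=\{Fc:X\in\mathcal L\}$ is a subspace;*
- *$\dot e=Ae+\phi$, $\phi\in R$, is controllable.*

*Then there are a nonzero $\lambda\in Z$ with $\lambda^\top c\ge0$, and a symmetric $P$, such that*
$$\operatorname{sym}(PA)\le0,\qquad PFc=H^\top\lambda\quad\text{for all }X\in\mathcal L .$$

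*Proof.* A *loop* is a piecewise constant path $X:[0,T]\to\mathcal L$ for which the solution of $\dot e=Ae+Fc$, $e(0)=0$, has $e(T)=0$. Its *increment* is $-\int_0^THe\,dt\in Z$. Concatenating loops adds their increments, and multiplying a loop by $\sqrt\theta$ multiplies its increment by $\theta$. So the increments form a convex cone $\Gamma$.

*Step 1: $c$ is not interior to $\Gamma$.* Suppose it is. Then there are loops whose increments $\omega_1,\dots,\omega_p$ form a basis of $Z$ and add up to $c$.

By controllability, choose piecewise constant paths $X_j^\pm$ on $[0,1]$ that steer $e$ from zero to plus or minus the $j$th coordinate vector. For $a\in\mathbb R^n$ and $\theta$ near $(1,\dots,1)$, build a path as follows. First run the loops, multiplied by $\sqrt{\theta_j}$. Then run $\sum_j(a_j^+X_j^++a_j^-X_j^-)$, where $a_j^\pm=\max(\pm a_j,0)$.

Along this path solve
$$\dot e=Ae+\epsilon De+F(c+\epsilon^2\eta),\qquad\dot\eta=-He,\qquad(e,\eta)(0)=0 .$$
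The endpoint $\mathcal E_\epsilon(a,\theta)$ is jointly continuous in $(\epsilon,a,\theta)$, and
$$\mathcal E_0(a,\theta)=\Big(a,\ \sum_j\theta_j\omega_j+q(a)\Big),$$
with $q$ continuous and $q(0)=0$. Thus $\mathcal E_0$ is a local homeomorphism that takes the value $(0,c)$. By Brouwer's theorem, $\mathcal E_\epsilon$ also takes this value for small $\epsilon>0$.

For the corresponding path, $\xi=(\epsilon e,\ c+\epsilon^2\eta)$ solves $\dot\xi=[\operatorname{diag}(A,0)+\epsilon X]\xi$. It goes from $(0,c)$ to $(1+\epsilon^2)(0,c)$, which contradicts weak stability.

By separation, there is a nonzero $\lambda$ with $\lambda^\top c\ge0$ and
$$\int_0^T(H^\top\lambda)^\top e\,dt\ge0\quad\text{on every loop}. \tag{11}$$

*Step 2: $H^\top\lambda$ is a linear function of $Fc$.* Let $\Lambda$ be the convex cone of pairs $(Fc,H^\top\lambda)$. Suppose that $(0,\gamma)\in\Lambda$ with $\gamma\ne0$. Choose a loop on which $e$ passes through $-\gamma$. On an interval where $\gamma^\top e<0$, add a large multiple of the element of $\mathcal L$ that gives $(0,\gamma)$. This leaves $e$ unchanged and violates (11).

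Now let $(\phi,\gamma),(\phi,\gamma')\in\Lambda$. Since $R$ is a subspace, some $(-\phi,\gamma'')$ lies in $\Lambda$. Then $\gamma+\gamma''=0=\gamma'+\gamma''$. Hence $\Lambda$ is the graph of a linear map $L:R\to\mathbb R^n$.

*Step 3.* Inequality (11) now says that $\int_0^Te^\top L\phi\,dt\ge0$ whenever $\dot e=Ae+\phi$ and $e(0)=e(T)=0$. It extends from piecewise constant to square integrable $\phi$ by approximation, using controllability to remove the terminal error.

We use the following theorem of Willems (1971). For a controllable linear system, if a quadratic supply has nonnegative integral on all trajectories from zero to zero, then the dissipation inequality has a quadratic solution, possibly indefinite. This gives a symmetric $P$ with
$$e^\top P(Ae+\phi)\le e^\top L\phi\quad\text{for all }e\in\mathbb R^n,\ \phi\in R .$$
Therefore $\operatorname{sym}(PA)\le0$ and $P\phi=L\phi$ on $R$. ∎

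*Proof of Proposition 2.* In parts (i) and (ii), Lemma 1 lets us take the $B_i$ skew-symmetric. Let $R$ be the sum of their ranges, so that $\mathcal K$ acts trivially on $R^\perp$. The smallest $A$-invariant subspace containing $R$ is also invariant under every $B_i$. Hence $\dot e=Ae+\phi$, $\phi\in R$, is controllable.

Call $c\in\mathbb R^m$ *generic* if $B(c)$ vanishes on no irreducible subspace of $R$. There are finitely many isomorphism types of such subspaces, so the non-generic vectors form a finite union of proper subspaces. For generic $c$, the vectors $kB(c)r$, with $k\in\mathcal K$ and $r\in\mathbb R^n$, span $R$. Indeed, their orthogonal complement in $R$ is invariant and is annihilated by $B(c)$.

*(i)* We argue for any gains $K_P,K_I\ge0$ that make (10) weakly stable, and any generic $c\in Z:=\operatorname{range}K_I$. Restrict (10) to the invariant subspace $\mathbb R^n\times Z$.

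Since $\mathcal A(0,v)=\operatorname{diag}(A+B(v),0)$, the semigroup contains $\hat k=\operatorname{diag}(k,I)$ for all $k\in\mathcal K$. Let $\mathcal L$ be the convex cone generated by the matrices $\hat k\mathcal A(r,v)\hat k^{-1}$. By (F1), $\operatorname{diag}(A,0)+\mathcal L$ is weakly stable. Lemma 5 gives a symmetric $P$ with $\operatorname{sym}(PA)\le0$ and
$$PkB(c)r=kC(r,v)^\top c',\qquad c':=K_I\lambda\ne0, \tag{12}$$
for all $k,r,v$.

Comparing (12) with its case $k=I$ shows that $Pk=kP$ on $R$. Hence $PB_i=B_iP$ on $R$. Since $R=\sum_iB_iR$, the matrix $P$ preserves $R$, and by symmetry it preserves $R^\perp$. Thus $P$ commutes with $\mathcal K$, that is, $\operatorname{sym}(PB_i)=0$. By (12) and Assumption 2, $P\ne0$, and so $P$ is nonsingular by (F3).

If $\operatorname{sym}(PA)\ne0$, irreducibility and Lemma 2, applied to $\mathcal F_0$, give $P>0$.

If $\operatorname{sym}(PA)=0$, then $\operatorname{tr}A=0$. So $\mathcal S_0$ is a compact semigroup of matrices of determinant one, and therefore a compact group. An invariant inner product $P'$ for this group solves (3). The eigenspaces of $P'^{-1}P$ are invariant under $A$ and the $B_i$, so $P$ is a multiple of $P'$.

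In both cases $P$ or $-P$ solves (3). The second possibility can occur only if $\operatorname{tr}A=0$.

*(ii)* For generic $c$ take $K_P=K_I=cc^\top$. These gains make (10) weakly stable, being limits of positive gains. If $m=1$, take $c=1$ and the given gains instead.

Now $Z=\mathbb Rc$, so $c'$ is a positive multiple of $c$. After scaling, (12) gives
$$C(r,v)^\top c=P_cB(c)r. \tag{13}$$
If $P_c<0$, then $\operatorname{tr}A=0$, and $\operatorname{tr}\mathcal A(r,0)>0$ whenever $B(c)r\ne0$. This contradicts weak stability. So $P_c$ solves (3), which finishes the case $m=1$.

It remains to show that $P_c|_R$ does not depend on $c$. Let $U\subset R$ be irreducible and put $b(c)=B(c)|_U$. The compression of $P_c$ to $U$ is $p_cI$, with $p_c>0$. The left side of (13) is linear in $c$. So for generic $c_0,c_1$ and all but finitely many $t$,
$$p_{c_0+tc_1}\big[b(c_0)+t\,b(c_1)\big]=p_{c_0}b(c_0)+t\,p_{c_1}b(c_1).$$

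If $b(c_0)$ and $b(c_1)$ are independent, this gives $p_{c_0}=p_{c_1}$. Otherwise $b(c_1)=\beta b(c_0)$ with $\beta\ne0$. Then $(p_{c_0}+t\beta p_{c_1})/(1+t\beta)$ is positive on both sides of $t=-1/\beta$, and again $p_{c_0}=p_{c_1}$.

Every eigenspace of $P_{c_0}-P_{c_1}$ in $R$ contains an irreducible subspace, so this difference vanishes on $R$. Thus (13) holds with one matrix $P$ for all generic $c$, and by density for all $c$.

*(iii)* Write $B=B_1$ and $A'=A+v_0B$. Apply Lemma 5 to $A'$, with $c=1$ and the cone generated by $\mathcal A(r,v_0)$, $|r|<\rho$. Controllability follows from irreducibility as before. After scaling we obtain a symmetric $P\ne0$ with
$$\operatorname{sym}(PA')\le0,\qquad PBr=C(r,v_0)^\top\quad(|r|<\rho).$$
The identity $C(r,v_0)r=0$ gives $\operatorname{sym}(PB)=0$. So $\operatorname{sym}(PA)\le0$, and $P$ is nonsingular by (F3).

For $\hat P=\operatorname{diag}(P,K_I^{-1})$ we have
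$$\operatorname{sym}\big(\hat P\mathcal A(r,v_0)\big)=\operatorname{diag}\big(\operatorname{sym}(PA')-K_PC^\top C,\ 0\big)\le0 .$$
Let $N$ be an invariant subspace on which all these matrices vanish, and let $(e,\zeta)\in N$. Invariance under $\mathcal A(0,v_0)$ gives, for all $j\ge0$,
$$\operatorname{sym}(PA')A'^je=0,\qquad B^\top PA'^je=0 .$$
Hence $B^\top(A'^\top)^jPe=0$ for all $j$, and controllability gives $e=0$. Then $(Br\zeta,0)\in N$ for all $|r|<\rho$, so $\zeta=0$. Lemma 2 now gives $\hat P>0$. ∎

**Remark 3.** Irreducibility cannot simply be dropped. Consider
$$\dot x_1=-x_1+ux_2+d_1,\qquad\dot x_2=-x_2+d_2,\qquad y=x_{2\star}x_1-x_{1\star}x_2 .$$
For $\tilde x_2=0$ the loop has the Lyapunov function $\tilde x_1^2+K_Iz^2$. The error $\tilde x_2$ decays exponentially and adds only integrable perturbations. So the PI is stable for all gains. Yet $B_1$ is nilpotent and nonzero, and (3) is infeasible.

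## 6. Application to the Boost and Modular Multilevel Converters

We keep the switch matrices of each converter and let $A$ be arbitrary. Passive circuits satisfy (3) automatically, so the cases of interest contain active elements.

### 6.1 The boost converter

In energy coordinates, the two-state boost has $\mathcal K=SO(2)$. So $s=1$, condition (T) holds, and every $A$ is irreducible. A stable differentiable controller exists exactly when the physical energy solves (3). By Proposition 2(ii), the only stable linear outputs verifying Assumption 2 are then the positive multiples of $x_{1\star}x_2-x_{2\star}x_1$.

Adding $k$ unswitched states gives $s=1+k(k+1)/2$. Thus (T) survives one extra state, and fails with the two states of an $LC$ filter. For $k$ boost cells with separate capacitors and independent duty cycles, $s=k$, and (T) holds exactly when $k\le2$.

### 6.2 The modular multilevel converter

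Take the four-state model of Cisneros et al. in energy coordinates, and write $a\wedge b=ab^\top-ba^\top$. The matrices $B_1\pm B_2$ are nonzero multiples of $a_\pm\wedge e_\pm$. Here $e_\pm$ are the orthonormal directions of the two arm voltages, and
$$a_\pm=\big(L^{-1/2},\ \pm(2L')^{-1/2}\big),\qquad L'=L/2+L_{load},$$
lie in the plane of the currents.

If $L_{load}>0$, then $a_+^\top a_-\ne0$. The first bracket gives $e_+\wedge e_-$, and the next gives $a_-\wedge e_+$. So the orbit of $e_+$ has the tangent vectors $a_+,a_-,e_-$, and $\mathcal K$ is transitive on the sphere. Hence (T) holds with $s=1$.

If $L_{load}=0$, the arms rotate two orthogonal planes independently, and (T) holds with $s=2$.

In both cases, for every irreducible $A$, no differentiable controller is stable unless (3) is feasible.

### 6.3 An explicit plant outside the class

Two identical boost cells that share one duty cycle have the switch matrix $B\xi=\mathrm i\xi$ on $\mathbb C^2$. With $J,w,h,g$ and $f=(3g-w)h$ from the complex model, take
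$$A\xi=J\xi-\mathrm i\operatorname{Im}\xi+\tfrac1{200}\xi,\qquad V=16|\xi|^4+f .$$

*The LMI is infeasible.* By (W3), summing $x^\top PAx$ over $x=(1,0)$ and $x=(0,1)$ gives a positive number for every positive definite $P\in\mathcal P$.

*$V$ satisfies Lemma 3.* Put $\nu=|\xi|$ and $\mu=|\operatorname{Im}\xi|$. Then
$$|g|\le2\nu\mu,\qquad|f|\le2\nu^4,\qquad|\nabla f|\le2\sqrt{10}\,\nu^3 .$$
We bound the contribution of each term of $A$ to $\dot V$.

- By (7), $J$ contributes at most $-\nu^4+\frac{41}4g^2\le-\nu^4+41\nu^2\mu^2$.
- The damping contributes at most $-64\nu^2\mu^2+2\sqrt{10}\,\nu^3\mu\le\frac12\nu^4-44\nu^2\mu^2$.
- The last term contributes $V/50\le0.36\,\nu^4$.

Hence $\dot V\le-0.14\,|\xi|^4$, while $V\ge14|\xi|^4$.

*The plant is irreducible.* A proper nonzero invariant subspace would be a complex line, invariant under both the complex-linear and the antilinear part of $A$. It would therefore be spanned by a real eigenvector of $J$. There is none, since $J$ has imaginary eigenvalues and $\operatorname{Re}J(\alpha,\beta)=(-\beta,\alpha)$.

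Thus the PI with the cubic output (5) tracks every admissible trajectory globally, for all positive gains. By Proposition 2(i), every PI with a linear output verifying Assumption 2 is unstable along some periodic reference, whatever its positive gains.

## 7. Conclusions

For irreducible bilinear plants with unconstrained inputs, we have determined when stable tracking of all periodic references, under all disturbances, requires the passivity LMI. With general differentiable controllers, it does so for every drift exactly under condition (T), which the boost and modular multilevel converters satisfy. For every other lossless switch structure, polynomial outputs give global PI tracking on an open set of plants outside the LMI class. With linear outputs verifying Assumption 2, the class of Cisneros et al. cannot be enlarged, and their output is the only one that is stable for all gains.

The corresponding questions for a fixed disturbance, and for several inputs confined to a bounded set, are not settled here.
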